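\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\T}{\mathbb{T}}

\title{\bf Timescale Separation at All Phase Angles: Droop-Controlled Grids with Small Frequency Gains and Fast Lines Reduce Exactly to Phase Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nonlinear model of a grid of $N$ droop-controlled inverters with positive no-load voltages, dynamic resistive--inductive lines, and non-capacitive constant-impedance loads. We determine how far timescale separation extends beyond the neighborhood of an equilibrium. First, the fast voltage subsystem has a unique, globally exponentially stable positive equilibrium for every topology, all positive voltage gains, and all frozen angles. Second, let the initial frequencies, voltages and currents lie in a given compact set, and let the initial angles be arbitrary. If the frequency gains are small enough and the lines are fast enough relative to the filters, then every trajectory converges exponentially to a trajectory of an exact $N$-dimensional phase model, whether or not the grid synchronizes. Third, for initial voltages up to twice nominal, the required separation is independent of the size and topology of the grid, given bounds on local data and one inequality per bus. The constant in that inequality is sharp for a size-independent voltage bound. Finally, the restriction to a compact set cannot be removed. If the loads are inductive and some inverter bus carries no constant-impedance load, then for every choice of positive gains and time constants an open set of initial states blows up in finite time.
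\end{abstract}

\section{Introduction}

Droop control allows inverters to share load without communication \cite{chandorkar}. Its standard model \cite{pogaku,survey} contains phase angles, frequencies, voltage amplitudes and line currents. Much of the theory of synchronization and transient stability concerns a far smaller model, in which only the angles remain \cite{simpson,smith}. The passage from one model to the other is justified by timescale separation. During a large disturbance, however, the angles may slip and visit the whole torus. One then needs to know that the discarded dynamics stay stable at every angle, and one would like the required separation not to grow with the grid.

Baros, Hadjicostis and O'Sullivan \cite{baros} organized the linearized model into three layers. They observed that stability of the fast layer involves only the voltage gains. They then certified an equilibrium through two $N\times N$ Hurwitz tests and two bounds on timescale ratios. These bounds depend on Lyapunov matrices of the whole network, and in their example they lie more than five orders of magnitude below the actual ratios. Other small-signal work gives refined reduced models \cite{vorobev} and decentralized certificates for lossless or uniform-$R/X$ grids \cite{haberle,niehues,rathnayake}. On the nonlinear side, D\"orfler and Bullo \cite{dorfler} approximate overdamped swing equations by a phase model within the region of attraction of an equilibrium, with fixed voltages and static lines. Schiffer et al.\ \cite{schiffer} give conditions for global boundedness of lossy droop-controlled grids with static lines. For a different controller, dispatchable virtual oscillator control, almost global stability has been proved with dynamic lines of uniform $R/X$ ratio \cite{gross,subotic}. We know of no result that describes conventional droop control at all angles with both voltage and line dynamics.

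\textbf{\textit{Contributions}}. We give such a description for the nonlinear model of \cite{baros}, assuming positive no-load voltages and resistive--inductive lines and loads. The starting point is that the fast layer singled out in \cite{baros} is always stable, and globally so (Theorem~\ref{t1}). The quasi-steady states therefore form one smooth torus, without folds or competing branches. For small frequency gains and fast lines, we show that the full model has a nearby invariant torus. Every solution from a prescribed compact set converges to a single solution on it (Theorem~\ref{t2}). The vector field on the torus differs from the slow subsystem by a small \emph{relative} error. Under bus-wise conditions, all thresholds are independent of the size of the grid and the resulting phase model has short-range interactions (Theorem~\ref{t3}). Finally, with inductive loads, solutions can blow up in finite time if and only if some inverter bus has no static load, whatever the gains (Theorem~\ref{t4}). On such grids no counterpart of the almost global theorem of \cite{gross} can hold.

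Several tools are borrowed. The Lyapunov function in Theorem~\ref{t1} is Volterra's \cite{goh}. The connection between Lotka--Volterra systems and \emph{quadratic} droop was made in \cite{jafarian}, and related logarithmic storage functions appear in \cite{depersis}. The torus is a slow manifold in the sense of \cite{fenichel}, which we construct by the cone method of inertial manifold theory \cite{mallet}. The blow-up proof uses a virial-type quantity, in the spirit of \cite{glassey}.

Section II gives the model and Section III states the problem. Section IV contains the results, Section V illustrates them, and Section VI concludes. All proofs are in the Appendix.

\section{Inverter-based Power Grid Model}

\subsection{Droop-controlled Grid with Dynamic Lines}

The grid has $N$ inverter buses with phasors $v_i=V_ie^{\jj\delta_i}$, $\delta\in\T^N$. It also has at least one \emph{fixed bus} with a constant phasor. This is the feeder, or the neutral with phasor $0$. A line $e$ from bus $a$ to bus $b$ has current $I_e\in\mathbb C$, inductance $L_e$, impedance $Z_e=R_e+\jj X_e$ and admittance $y_e=1/Z_e=g_e-\jj b_e$. We write $(Bv)_e=v_a-v_b$, and $\mathcal E_i$ for the set of lines at bus $i$. Every line has an inverter at one end at least. Bus $i$ may carry a static load of admittance $y_i^{\rm L}=g_i^{\rm L}-\jj b_i^{\rm L}$. A dynamic $RL$ load is a line to the neutral.

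With $\omega_i$ measured from the nominal frequency $\omega_b$, the model of \cite{baros} is
\begin{equation}\label{model}
\begin{aligned}
\dot\delta_i&=\omega_i, &\qquad T_{P,i}\,\dot\omega_i&=-\omega_i+k_{P,i}(p_i-P_i),\\
T_{Q,i}\,\dot V_i&=-V_i+u_i-k_{Q,i}Q_i, & (L_e/\omega_b)\,\dot I_e&=-Z_eI_e+(Bv)_e,
\end{aligned}
\end{equation}
where
\[
S_i=P_i+\jj Q_i=v_i\,\overline{(J_i+y_i^{\rm L}v_i)},\qquad J_i=\sum_e B_{ei}I_e .
\]
In terms of the usual set points, $p_i=P_{d,i}+(\omega_{d,i}-\omega_b)/k_{P,i}$, and $u_i=V_{d,i}+k_{Q,i}Q_{d,i}$ is the no-load voltage. We abbreviate $k_i=k_{Q,i}$ and $K=\diag(k_i)$. The following holds throughout.

\begin{assumption}\label{a1}
The graph is connected. All $R_e,X_e,L_e$, all gains and filter time constants, and all $u_i$ are positive. The loads satisfy $g_i^{\rm L},b_i^{\rm L}\ge0$.
\end{assumption}

Since $\dot V_i>0$ when $V_i=0$, positive voltages stay positive. We write $\|\cdot\|$ for the maximum norm and the matrix norm it induces.

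\subsection{Singularly Perturbed Form}

Let $\tau$ be the largest filter time constant, and put $\sigma_i=|y_i^{\rm L}|+\sum_{e\in\mathcal E_i}|y_e|$. The two small parameters are
\begin{equation}\label{small}
\mu=\tau\max_i k_{P,i}(\sigma_i+|p_i|),\qquad \varepsilon=\max_e\frac{L_e}{\omega_b\tau R_e}.
\end{equation}
They play the roles of $\varepsilon_1$ and $\varepsilon_3$ in \cite{baros}, and both are maxima of local quantities. Define
\[
w=\tau\omega/\mu,\quad z_e=Z_eI_e-(Bv)_e,\quad m_i=\tau k_{P,i}/\mu,\quad \theta_i=\tau/T_{P,i},\quad \vartheta_i=\tau/T_{Q,i}.
\]
Then $\theta_i,\vartheta_i\ge1$ and $m_i(\sigma_i+|p_i|)\le1$. Measure time in units of $\tau$ and denote the derivative by a prime. The model becomes
\begin{equation}\label{sp}
\begin{aligned}
\delta'&=\mu w, &\qquad w'&=\Theta_P\,[G(\delta,V,z)-w],\\
V'&=\Theta_Q\,F(\delta,V,z), & z_e'&=-\lambda_ez_e-(Bv')_e .
\end{aligned}
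\end{equation}
Here $\Theta_P=\diag(\theta_i)$, $\Theta_Q=\diag(\vartheta_i)$, and
\[
G_i=m_i(p_i-P_i),\qquad F_i=u_i-V_i-k_iQ_i,\qquad \lambda_e=\tau\omega_bZ_e/L_e .
\]
The powers are evaluated at $I_e=y_e((Bv)_e+z_e)$. Note that $\operatorname{Re}\lambda_e\ge1/\varepsilon$. By $\varepsilon=0$ we mean the model with static lines, in which $z\equiv0$.

\section{Problem Formulation}

Freezing the angles and setting $z=0$ gives the \emph{fast voltage subsystem}
\begin{equation}\label{fast}
V'=\Theta_QF(\delta,V,0),\qquad \delta\ \text{constant}.
\end{equation}
It drives the stable linear equation for $w$ and does not depend on $w$. At an operating point, its Jacobian is the matrix $E$ that is tested in \cite{baros}.

\begin{problem}
Determine for which gains and angles \eqref{fast} is stable. Decide whether the nonlinear model \eqref{model} reduces to a model for the angles alone on all of $\T^N$. If it does, decide whether the required separation is independent of $N$, and whether the reduction can hold for all initial states.
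\end{problem}

\section{Main Results}

\subsection{Stability of the Fast Subsystem}

\begin{theorem}\label{t1}
Under Assumption~\ref{a1}, for every $\delta\in\T^N$ the system \eqref{fast} has exactly one equilibrium $V^*(\delta)$ with positive entries, and $V^*$ is smooth in $\delta$. Put
\[
\alpha(\delta)=\min_i\frac{\vartheta_iu_i}{V_i^*(\delta)},\qquad
H(\delta,V)=\sum_i\frac1{\vartheta_ik_i}\Big(V_i-V_i^*-V_i^*\log\frac{V_i}{V_i^*}\Big).
\]
Every positive solution of \eqref{fast} satisfies $H'\le-\alpha H$. Every eigenvalue of the Jacobian $E(\delta)$ at $V^*(\delta)$ has real part at most $-\alpha(\delta)$.
\end{theorem}

The first of the two Hurwitz tests of \cite{baros} is thus passed at every operating point. No upper bound on the voltage gains is needed, and $E$ need not be Metzler or diagonally dominant. Moreover, the \emph{slow subsystem}
\begin{equation}\label{slow}
\delta'=\mu f(\delta),\qquad f(\delta):=G(\delta,V^*(\delta),0),
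\end{equation}
is defined on the whole torus. At a zero of $f$, the matrix $(\mu/\tau)Df$ is the slow matrix $A^{(s)}$ of \cite{baros}.

\subsection{Exact Reduction of the Full Grid}

Write $\eta=(w,V,z)$. For $\rho\ge1$ let
\[
\mathcal B_\rho=\{(\delta,\eta):\ \delta\in\T^N,\ \|w\|\le\rho,\ \|z\|\le\rho,\ 1/\rho\le V_i\le\rho\ \text{for all }i\}.
\]

\begin{theorem}\label{t2}
Under Assumption~\ref{a1}, fix the graph, the impedances, the loads, the fixed phasors, $p$, $u$, $K$, $\Theta_P$, $\Theta_Q$ and $\rho$. There are $\mu^*,\varepsilon^*,\gamma,C>0$ with the following property. For all frequency gains, $\tau$ and inductances with $0<\mu\le\mu^*$ and $0\le\varepsilon\le\varepsilon^*$, there is a map $\delta\mapsto(h,V^\sharp,z^\sharp)(\delta)$ on $\T^N$, with Lipschitz constant at most $C$, such that:
\begin{itemize}
\item[(a)] Its graph $\mathcal M$ is invariant under \eqref{sp}. The flow on $\mathcal M$ is the \emph{phase model} $\delta'=\mu h(\delta)$.
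\item[(b)] Every solution $(\delta,\eta)$ starting in $\mathcal B_\rho$ exists for all $t\ge0$. There is a unique solution $(\hat\delta,\hat\eta)$ on $\mathcal M$ with
\[
\|\delta(t)-\hat\delta(t)\|\le C\mu e^{-\gamma t},\qquad \|\eta(t)-\hat\eta(t)\|\le Ce^{-\gamma t}\qquad(t\ge0).
\]
\item[(c)] For all $\delta\in\T^N$,
\[
\|h(\delta)-f(\delta)\|+\|V^\sharp(\delta)-V^*(\delta)\|+\|z^\sharp(\delta)\|\le C\mu\,\|f(\delta)\|.
\]
\end{itemize}
Moreover, there is a $\rho$, depending only on the other fixed data, such that for $\varepsilon=0$ every solution with positive voltages enters $\mathcal B_\rho$.
\end{theorem}

The theorem does not require an equilibrium to exist. Part (b) holds for all time, also along trajectories that slip poles forever. The two thresholds are independent of each other, whereas the bound on $\varepsilon_3$ in \cite{baros} depends on $\varepsilon_1$. For any given grid and voltage gains, both can be met by first increasing $\tau$ and then decreasing the frequency gains. With static lines, the last assertion makes the reduction fully global.

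\begin{corollary}\label{c1}
In the setting of Theorem~\ref{t2}, the following hold.
\begin{itemize}
\item[(a)] The equilibria of \eqref{sp} with positive voltages lie on $\mathcal M$ and correspond to the zeros of $f$. A solution from $\mathcal B_\rho$ converges to one of them if and only if $\hat\delta(t)$ converges to the corresponding zero.
\item[(b)] Fix $m$, and let $f(\delta^*)=0$ with $Df(\delta^*)$ Hurwitz. There is $\mu_1>0$ such that this equilibrium is exponentially stable for all $\mu\le\mu_1$ and all $\varepsilon\le\varepsilon^*$.
\item[(c)] Let $N=1$ and $C\mu<1$. If $f$ has a zero, every solution from $\mathcal B_\rho$ converges to an equilibrium. Otherwise they all converge to the periodic orbit $\mathcal M$.
\end{itemize}
\end{corollary}

\subsection{Thresholds Independent of the Size of the Grid}

The constants in Theorem~\ref{t2} may depend on the grid. Whether they must is governed by
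\[
\kappa_i=k_{Q,i}\sum_{e\in\mathcal E_i}\big(|y_e|-b_e\big).
\]
This quantity tends to zero with the line resistances, however large the gain.

\begin{theorem}\label{t3}
Let $0<\beta\le1/2$ and $\Lambda,\rho\ge1$. Consider all grids that satisfy Assumption~\ref{a1}, have fixed phasors of modulus at most $2$, and satisfy at every inverter
\begin{equation}\label{local}
\theta_i,\ \vartheta_i,\ k_i\sigma_i\le\Lambda,\qquad 4\kappa_i+|u_i-1|\le1-2\beta .
\end{equation}
Replace the voltage range in $\mathcal B_\rho$ by $0\le V_i\le2$. Then (a)--(c) of Theorem~\ref{t2} hold with $\mu^*,\varepsilon^*,\gamma,C$ that depend only on $\beta,\Lambda,\rho$. Along solutions from $\mathcal B_\rho$, all voltages stay below $2+\beta$. In addition, there is $\zeta>0$, depending only on $\beta$ and $\Lambda$, such that
\begin{equation}\label{locality}
|h_i(\delta)-h_i(\tilde\delta)|\le C\max_l\ e^{-\zeta\operatorname{dist}(i,l)}\,|\delta_l-\tilde\delta_l| ,
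\end{equation}
where $\operatorname{dist}$ is the graph distance.
\end{theorem}

No bound on $N$, on the degrees, on the algebraic connectivity or on the angle differences is involved. For $u_i=1$, the second condition in \eqref{local} asks that $\kappa_i$ be bounded away from $1/4$ from below. This constant cannot be increased.

\begin{proposition}\label{p1}
Let $\kappa>1/4$ and $0<\varphi<\pi/2$. For every $\bar V$ there is a radial grid without loads, with feeder voltage $1$ and
\[
u_i=1,\qquad R_e/X_e=\tan\varphi,\qquad \kappa_i\le\kappa,\qquad k_i\sigma_i\le\kappa/(1-\cos\varphi),
\]
and there is $\delta\in\T^N$, such that $\|V^*(\delta)\|>\bar V$. For all sufficiently small $\mu$ and $\varepsilon$, the solution starting at these angles with $V_i=1$, $w=0$, $z=0$ reaches a voltage above $\bar V$.
\end{proposition}

\subsection{Finite-time Blow-up of the Full Grid}

It remains to ask whether, for a sufficiently large separation, Theorem~\ref{t2} holds for all initial states. With static lines it does. With dynamic lines it fails in the following strong sense.

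\begin{theorem}\label{t4}
Under Assumption~\ref{a1}, suppose that every nonzero static load has $b_i^{\rm L}>0$. Let the gains, time constants and inductances be arbitrary positive numbers.
\begin{itemize}
\item[(a)] If some inverter bus has no static load, there is a nonempty open set of initial states of \eqref{model}, with positive voltages, from which $\|V(t)\|\to\infty$ in finite time. This set contains states with $\omega=0$.
\item[(b)] If every inverter bus has a static load, every solution with positive voltages exists for all $t\ge0$.
\end{itemize}
\end{theorem}

Part (a) applies in particular whenever the loads are modeled like the lines, as dynamic $RL$ branches. The mechanism is as follows. Energy that flows into the inductors lowers the frequencies. Once these are sufficiently negative, the lines supply reactive power instead of absorbing it, and the voltage droop becomes a positive feedback. A real inverter would saturate before such amplitudes are reached. The theorem therefore limits what can be proved from \eqref{model}: on these grids no tuning gives global boundedness or almost global stability.

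\section{Illustration}

Consider one inverter without a load, joined to a feeder of phasor $V_g>0$ by a line of admittance $y=g-\jj b$, and let $\vartheta_1=1$. With $\tan\varphi=g/b$ and $\psi(\delta)=1-kV_g|y|\cos(\delta-\varphi)$, we have $F(\delta,V,0)=u-\psi V-kbV^2$. Hence
\[
V^*(\delta)=\frac{\sqrt{\psi^2+4kbu}-\psi}{2kb},\qquad E(\delta)=-\sqrt{\psi^2+4kbu}<0
\]
for every gain and angle, in agreement with Theorem~\ref{t1}. For small $\mu$ and $\varepsilon$, Corollary~\ref{c1}(c) describes all solutions from $\mathcal B_\rho$. By Theorem~\ref{t4}, the same system has solutions that blow up.

For networks, take $u_i=1$ and the gain $k_{Q,i}=0.05$ used in \cite{baros}. Suppose the lines at bus $i$ have $R/X\le\tan\varphi$. Then $\kappa_i<1/4$ holds if $\sum_{e\in\mathcal E_i}|y_e|<5/(1-\cos\varphi)$. This bound is about $167$, $47$ and $17$ per unit for $\tan\varphi=1/4$, $1/2$ and $1$. Also, Theorem~\ref{t1} shows that the restriction $k_{q,8}<0.2$ obtained in the 13-bus example of \cite{baros} is not needed for stability of $E$.

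\section{Conclusions}

Under Assumption~\ref{a1}, the fast voltage layer of a droop-controlled grid is globally stable at every angle. With small frequency gains and fast lines, the nonlinear grid therefore reduces exactly to $N$ phase oscillators, for initial states in any prescribed compact set. The reduction is uniform in the size of the grid under \eqref{local}, and finite-time blow-up shows that it cannot in general cover all initial states. We have not optimized or numerically evaluated $\mu^*$ and $\varepsilon^*$, and we do not claim that common tunings meet them. In particular, underdamped frequency dynamics lie outside Theorems~\ref{t2} and~\ref{t3}.

\section*{Appendix}

Differential inequalities for norms hold almost everywhere. Angles are lifted to $\mathbb R^N$ whenever they are compared.

\subsection*{Proof of Theorem~\ref{t1}}

For $z=0$ we have $Q_i=V_i\,(M(\delta)V-\nu(\delta))_i$, where
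\[
M_{ii}=b_i^{\rm L}+\sum_{e\in\mathcal E_i}b_e,\qquad
M_{il}=-\sum_{e\text{ joins }i,l}\big[b_e\cos(\delta_i-\delta_l)+g_e\sin(\delta_i-\delta_l)\big].
\]
The entry $\nu_i$ is the sum of $\operatorname{Im}(\bar y_ee^{\jj\delta_i}\bar v_l)$ over the lines $e$ from $i$ to fixed buses $l$. A line contributes at most $|y_e|$ to $|M_{il}|$ and at most $|y_e||v_l|$ to $|\nu_i|$.

The sine terms of $M$ are skew-symmetric. Extend $x\in\mathbb R^N$ by zero at the fixed buses. Then
\begin{equation}\label{psd}
x^TMx=\sum_ib_i^{\rm L}x_i^2+\sum_{e=(a,b)}b_e\,|x_ae^{\jj\delta_a}-x_be^{\jj\delta_b}|^2
\ge\sum_{e=(a,b)}b_e(|x_a|-|x_b|)^2\ge\lambda_0\|x\|_2^2 .
\end{equation}
Here $\lambda_0>0$ by connectivity, and $\lambda_0$ does not depend on $\delta$.

\emph{Existence.} Let $s=\sum_iV_i/(\vartheta_ik_i)$. For $V\ge0$, \eqref{psd} and $\vartheta_i\ge1$ give
\begin{equation}\label{absorb}
s'=\sum_i\frac{u_i-V_i}{k_i}-V^TMV+\nu^TV\le-s+C_0,\qquad C_0=\sum_i\frac{u_i}{k_i}+\max_\delta\frac{\|\nu\|_2^2}{4\lambda_0}.
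\end{equation}
Also $F_i=u_i>0$ when $V_i=0$. The compact convex set $\{V\ge0,\ s\le C_0+1\}$ is therefore forward invariant. By Brouwer's theorem it contains an equilibrium $V^*$, and all entries of $V^*$ are positive.

\emph{Stability.} Put $x=V-V^*$. The equilibrium equation reads $1+k_i(MV^*-\nu)_i=u_i/V_i^*$. It yields the exact identity
\begin{equation}\label{identity}
\Theta_QF(\delta,V,0)=A(\delta,V)\,x,\qquad A(\delta,V):=-\Theta_Q\big[\diag(u_i/V_i^*)+K\diag(V)M\big].
\end{equation}
Since $\partial H/\partial V_i=x_i/(\vartheta_ik_iV_i)$, we obtain
\[
H'=-\sum_i\frac{u_ix_i^2}{k_iV_iV_i^*}-x^TMx .
\]
From $\log(V_i/V_i^*)\ge x_i/V_i$ we get $H\le\sum_ix_i^2/(\vartheta_ik_iV_i)$. Hence $H'\le-\alpha H$. As $H>0$ for $V\ne V^*$, the positive equilibrium is unique.

By \eqref{identity}, $E=A(\delta,V^*)$. Define $D(\delta)=\diag(1/(\vartheta_ik_iV_i^*))$ and $|x|_\delta^2=x^TDx$. For all $x\in\mathbb R^N$,
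\begin{equation}\label{diagstab}
x^TDEx=-\sum_i\frac{u_ix_i^2}{k_i(V_i^*)^2}-x^TMx\le-\alpha|x|_\delta^2 .
\end{equation}
This bounds the eigenvalues. In particular $E$ is invertible, so the implicit function theorem and uniqueness show that $V^*$ is smooth. \qed

\subsection*{Proof of Theorems~\ref{t2} and~\ref{t3}}

We treat the two theorems together.
\begin{itemize}
\item \emph{Case I} is Theorem~\ref{t2}. Constants depend on the data fixed there. The norm $|\cdot|_\delta$ is as above, and $\alpha_0=\min\{1,\min_\delta\alpha(\delta)\}$.
\item \emph{Case II} is Theorem~\ref{t3}. Constants depend only on $\beta,\Lambda,\rho$. We redefine $|\cdot|_\delta=\|\cdot\|$ and put $\alpha_0=\beta/2$.
\end{itemize}
The letter $C$ denotes such a constant, which may change from line to line. We assume $\mu,\varepsilon\le1$ and write $x=V-V^*(\delta)$. If $\varepsilon=0$, all terms in $z$ are omitted.

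Each $F_i$ and $G_i$ is a sum of terms attached to bus $i$ and its lines. The coefficients of these terms are controlled by $k_i\sigma_i$ and by $m_i(\sigma_i+|p_i|)\le1$. Also $v_i'=e^{\jj\delta_i}(\vartheta_iF_i+\jj\mu V_iw_i)$. So in both cases, on sets where $\|\eta\|\le C$, the maps $F$, $G$ and $v'$ are bounded and Lipschitz in the maximum norm, with constants $C$.

\begin{lemma}\label{l1}
In Case II, $\|V^*\|\le2$ and $\|DV^*\|\le C$. Moreover, for $V\in[0,2+\beta]^N$:
\begin{itemize}
\item[(i)] if $V_i=\|V\|\ge2$, then $F_i(\delta,V,0)\le-\beta$;
\item[(ii)] $A_{ii}+\sum_{l\ne i}|A_{il}|\le-3\beta/4$ for all $i$, where $A=A(\delta,V)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{local}, we have $\kappa_i\le1/4$, $u_i+4\kappa_i\le2-2\beta$ and $u_i-4\kappa_i\ge2\beta$.

In (i), all neighbors of $i$, including fixed buses, have amplitude at most $V_i$. Thus $k_i(MV-\nu)_i\ge-\kappa_iV_i$, and
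\[
F_i\le u_i-V_i+\kappa_iV_i^2\le-2\beta+\beta^2/4\le-\beta .
\]
It follows that $[0,2]^N$ is forward invariant for \eqref{fast}. By Theorem~\ref{t1}, it contains $V^*$.

The left side of (ii) is then at most
\[
-\vartheta_i\big(u_i/2-\kappa_i(2+\beta)\big)\le-(\beta-\beta/4).
\]
Taking $V=V^*$ gives $\|E^{-1}\|\le4/(3\beta)$ by diagonal dominance. Finally, $DV^*=-E^{-1}\Theta_Q\,\partial_\delta F$.
\end{proof}

In Case I, the bound $\|DV^*\|\le C$ follows from compactness. In both cases $f$ is therefore Lipschitz with constant $C$.

\begin{lemma}\label{l2}
There is a compact set $\Omega$, on which $\|\eta\|\le C$, with the following property. For every $r>0$ there is $T>0$ such that, for all sufficiently small $\mu$ and $\varepsilon$, each solution from $\mathcal B_\rho$ stays in $\Omega$ for $t\ge0$ and lies in $\Omega_r:=\Omega\cap\{\|x\|\le r\}$ for $t\ge T$. The time $T$ and the thresholds depend only on $r$ and on the data of the respective case.
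\end{lemma}

\begin{proof}
In Case I, let $H_0$ be the maximum of $H$ on $\mathcal B_\rho$, and let $\mathcal D=\{(\delta,V):H\le H_0+1\}$. This is a compact subset of $\T^N\times(0,\infty)^N$. In Case II, let $\mathcal D=\T^N\times[0,2+\beta]^N$.

Choose $\rho_1\ge\rho$ such that, for all admissible $m$, $\|G\|\le\rho_1$ whenever $(\delta,V)\in\mathcal D$ and $\|z\|\le\rho+1$. Set
\[
\Omega=\{(\delta,V)\in\mathcal D,\ \|z\|\le\rho+1,\ \|w\|\le\rho_1+1\}.
\]
While a solution from $\mathcal B_\rho$ stays in $\Omega$, we have $\|w\|\le\rho_1$ and $\|v'\|\le C$. Therefore
\begin{equation}\label{zbound}
\|z(t)\|\le\rho e^{-t/\varepsilon}+C\varepsilon .
\end{equation}
The first term on the right has integral $\rho\varepsilon$.

In Case I, Theorem~\ref{t1} and compactness give $H'\le-\alpha_0H+C(\mu+\|z\|)$. Hence
\[
H(t)\le H_0e^{-\alpha_0t}+C(\mu+\varepsilon).
\]
Moreover $\|x\|^2\le CH$ on $\mathcal D$.

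In Case II, Lemma~\ref{l1}(i) gives $\|V\|'\le-\beta+C\|z\|$ whenever $\|V\|\ge2$. For small $\varepsilon$ the right side is at most $C\rho e^{-t/\varepsilon}$, so $\|V\|\le2+C\varepsilon$. By \eqref{identity} and Lemma~\ref{l1}(ii), $\|x\|'\le-\alpha_0\|x\|+C(\mu+\|z\|)$. Hence
\[
\|x(t)\|\le2e^{-\alpha_0t}+C(\mu+\varepsilon).
\]

For small $\mu$ and $\varepsilon$, these bounds lie strictly inside the upper bounds that define $\Omega$. Voltages also cannot become negative. So the solution never leaves $\Omega$. The same bounds give the assertion about $\Omega_r$.
\end{proof}

\begin{lemma}\label{l3}
Put $\gamma=\alpha_0/4$. There are constants $r,\chi,c_*>0$ such that, for all sufficiently small $\mu$ and $\varepsilon$, the following hold for solutions while they lie in $\Omega_r$.
\begin{itemize}
\item[(i)] For two solutions $(\delta,\eta)$ and $(\tilde\delta,\tilde\eta)$, let
\[
d_s=\|\delta-\tilde\delta\|,\qquad d_f=|V-\tilde V|_\delta+\chi\|w-\tilde w\|+\chi^2\|z-\tilde z\| .
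\]
Then $|d_s'|\le\mu d_f/\chi$ and $d_f'\le-2\gamma d_f+c_*d_s$.
\item[(ii)] For one solution, $d_0=|x|_\delta+\chi\|w-f(\delta)\|+\chi^2\|z\|$ satisfies $d_0'\le-2\gamma d_0+C\mu\|w\|$.
\end{itemize}
In Case II, (i) also holds for each $i$ if, in all norms, the entries at bus $l$ are weighted by $e^{-\zeta\operatorname{dist}(i,l)}$. Each line is given the weight of one of its inverter ends.
\end{lemma}

\begin{proof}
(i) Write $\Delta V=V-\tilde V$, and similarly $\Delta w,\Delta z,\Delta\eta$. The bound on $d_s'$ is immediate. With $M=M(\delta)$, we have $1+k_i(MV-\nu)_i=u_i/V_i^*+k_i(Mx)_i$. This gives
\[
\Theta_Q\big[F(\delta,V,0)-F(\delta,\tilde V,0)\big]=A(\delta,\tilde V)\Delta V-\Theta_Q\diag(KMx)\Delta V .
\]
The last matrix is diagonal and has norm at most $Cr$. All other terms of $\Delta V'$ are bounded by $C(d_s+\|\Delta z\|)$.

In Case II, apply Lemma~\ref{l1}(ii) to $A(\delta,\tilde V)$. In Case I, we have
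\[
\|A(\delta,\tilde V)-E(\delta)\|\le C\|\tilde V-V^*(\delta)\|\le C(r+d_s),
\]
and $\|\Delta V\|\le C$. We then apply \eqref{diagstab}, noting that $D(\delta(t))$ has derivative at most $C\mu$. In both cases,
\begin{equation}\label{three}
\begin{aligned}
|\Delta V|_\delta'&\le-\big(\alpha_0-C(r+\mu)\big)|\Delta V|_\delta+C(d_s+\|\Delta z\|),\\
\|\Delta w\|'&\le-\|\Delta w\|+C(d_s+|\Delta V|_\delta+\|\Delta z\|),\\
\|\Delta z\|'&\le-\|\Delta z\|/\varepsilon+C(d_s+|\Delta V|_\delta+\|\Delta w\|+\|\Delta z\|).
\end{aligned}
\end{equation}
The last two lines follow directly from \eqref{sp} and the Lipschitz bounds. Here $C$ does not depend on $r$.

Add the three lines with weights $1,\chi,\chi^2$, where $\chi\le1$. The coefficients of $|\Delta V|_\delta$, $\chi\|\Delta w\|$ and $\chi^2\|\Delta z\|$ are at most
\[
-\alpha_0+C(r+\mu+2\chi),\qquad -1+C\chi,\qquad -1/\varepsilon+3C/\chi^2 .
\]
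Choose $r$ and $\chi$ small, and then $\mu$ and $\varepsilon$ small. All three coefficients are then at most $-\alpha_0/2=-2\gamma$, which proves (i).

(ii) By \eqref{identity} and the Lipschitz bounds on $V^*$ and $f$,
\begin{align*}
x'&=A(\delta,V)x+O(\|z\|+\mu\|w\|),\\
(w-f)'&=-\Theta_P(w-f)+O(\|x\|+\|z\|+\mu\|w\|),\\
\|v'\|&\le C(\|x\|+\|z\|+\mu\|w\|).
\end{align*}
In Case I, $\|A(\delta,V)-E(\delta)\|\le Cr$. Thus \eqref{three} holds with $(x,w-f,z)$ in place of $(\Delta V,\Delta w,\Delta z)$ and with $\mu\|w\|$ in place of $d_s$. The same weighted sum gives (ii).

For the last assertion, weights of adjacent buses differ by a factor of at most $e^\zeta$. Each component of the vector field involves only variables within distance two. So for $\zeta\le1$ the Lipschitz constants grow by a bounded factor. The row sums in Lemma~\ref{l1}(ii) grow by at most $3\Lambda^2(e^\zeta-1)$, and we choose $\zeta$ so that this is at most $\beta/4$. Then \eqref{three} holds in the weighted norms, with constants independent of $i$.
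\end{proof}

We now fix $r$ as in Lemma~\ref{l3} and $T$ as in Lemma~\ref{l2}. Let $\Phi_t$ be the flow, and let $\mathcal K$ be the closure of $\bigcup_{t\ge T}\Phi_t(\mathcal B_\rho)$. This set is compact, forward invariant and contained in $\Omega_r$. Put
\[
\mathcal M=\bigcap_{t\ge0}\Phi_t(\mathcal K).
\]
It is compact and invariant, so it consists of complete orbits in $\mathcal K$.

\emph{Step 1: $\mathcal M$ projects onto $\T^N$.} The set $\mathcal B_\rho$ contains $\T^N\times\{\eta_0\}$ for some $\eta_0$. The map that sends $\delta$ to the angle component of $\Phi_{T+t}(\delta,\eta_0)$ is homotopic to the identity of $\T^N$. It has degree one and is therefore onto. Thus the nested compact sets $\Phi_t(\mathcal K)$ meet every fiber $\{\delta=\delta_0\}$, and so does their intersection.

\emph{Step 2: $\mathcal M$ is a Lipschitz graph.} Let $\ell=c_*/\gamma$, and require $\ell\mu/\chi\le\gamma/2$. For two solutions in $\mathcal K$, put $\Psi=d_f-\ell d_s$. By Lemma~\ref{l3}(i),
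\begin{equation}\label{cone}
\Psi'\le-\gamma\Psi-(\gamma-\ell\mu/\chi)\,d_f\le-\gamma\Psi .
\end{equation}
On $\mathcal K$ we have $\Psi\le d_f\le C$. For two complete orbits, it follows that $\Psi(t)\le Ce^{-\gamma(t-t_0)}$ for all $t_0<t$. Hence $d_f\le\ell d_s$ on $\mathcal M$. Together with Step 1, this shows that $\mathcal M$ is the graph of a map with Lipschitz constant at most $C$, which proves (a). In Case II, the same argument in the weighted norms gives \eqref{locality}.

\emph{Step 3: proof of (b).} Take a solution from $\mathcal B_\rho$. For each integer $n>T$, choose the solution on $\mathcal M$ that has the same angles at time $n$. For this pair, $\Psi(n)=d_f(n)\ge0$. By \eqref{cone}, $e^{\gamma t}\Psi(t)$ is nonincreasing on $[T,n]$, so $\Psi\ge0$ there. This means $c_*d_s\le\gamma d_f$, and therefore $d_f'\le-\gamma d_f$. For $T\le t\le n$ we obtain
\[
d_f(t)\le Ce^{-\gamma(t-T)},\qquad d_s(t)\le\frac\mu\chi\int_t^nd_f\le C\mu e^{-\gamma(t-T)} .
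\]
Since $\mathcal M$ is compact, a subsequence of these solutions converges as $n\to\infty$. The limit satisfies the same bounds for all $t\ge T$. On $[0,T]$, both solutions lie in $\Omega$ and $|d_s'|\le C\mu$. So the bounds extend to $t\ge0$ with a larger $C$.

For two solutions on $\mathcal M$, Step 2 gives $d_s'\ge-(\ell\mu/\chi)d_s\ge-\gamma d_s/2$. Distinct solutions on $\mathcal M$ therefore cannot approach each other at the rate $e^{-\gamma t}$. This proves uniqueness.

\emph{Step 4: proof of (c).} On $\mathcal M$ we have $w=h(\delta)$ and $\delta'=\mu w$, so $\|w'\|\le C\mu\|w\|$. For small $\mu$, Gronwall's inequality gives $\|w(t_0)\|\le e^{\gamma(t-t_0)}\|w(t)\|$ whenever $t_0\le t$. Since $d_0$ is bounded on $\mathcal M$, Lemma~\ref{l3}(ii) yields
\[
d_0(t)\le C\mu\int_{-\infty}^te^{-2\gamma(t-t_0)}\|w(t_0)\|\,dt_0\le C\mu\|w(t)\|\le C\mu\big(\|f(\delta(t))\|+d_0(t)/\chi\big).
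\]
For small $\mu$, the last term is absorbed into the left side. This proves (c). The voltage bound in Theorem~\ref{t3} was obtained in the proof of Lemma~\ref{l2}.

\emph{Step 5: static lines.} For $\varepsilon=0$, inequality \eqref{absorb} remains valid when the angles move. So eventually $\|V\|\le C$, with $C$ independent of the initial state and of $\mu$. From then on $V_i'\ge\vartheta_i(u_i-CV_i)$ and $\|G\|\le C$. These give eventual bounds on $1/V_i$ and $\|w\|$ with the same independence. This proves the last assertion of Theorem~\ref{t2}. \qed

\subsection*{Proof of Corollary~\ref{c1}}

(a) At an equilibrium, $w=0$ and $v'=0$, hence $z=0$. Theorem~\ref{t1} gives $V=V^*(\delta)$, and then $f(\delta)=0$. Conversely, every zero of $f$ gives an equilibrium. These points lie on $\mathcal M$ by Theorem~\ref{t2}(c). The statement on convergence follows from Theorem~\ref{t2}(b).

(b) Let $\varrho$ be the norm of $\delta-\delta^*$ given by a quadratic Lyapunov function for $Df(\delta^*)$. The equilibrium lies in the interior of $\Omega_r$. Near it, Lemma~\ref{l3}(ii) and $\|w-f\|\le d_0/\chi$ give
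\[
\varrho'\le-c\mu\varrho+C\mu d_0,\qquad d_0'\le-2\gamma d_0+C\mu(\varrho+d_0),
\]
with $c,C>0$ independent of $\mu$ and $\varepsilon$. For small $\mu$, the function $\varrho+(C\mu/\gamma)d_0$ has derivative at most $-\mu(c\varrho+Cd_0)/2$. It therefore decays exponentially.

(c) By Theorem~\ref{t2}(c), the scalar functions $h$ and $f$ have the same zeros. A Lipschitz flow on the circle is periodic if it has no equilibrium. Otherwise each of its orbits converges to an equilibrium. Now apply Theorem~\ref{t2}(b). \qed

\subsection*{Proof of Proposition~\ref{p1}}

Put $\Lambda_0=\kappa/(1-\cos\varphi)$ and let $q>0$. Take a path of inverters $1,\dots,N$, followed by the feeder $N+1$ with $v_{N+1}=1$. The line from $i$ to $i+1$ has $g_e=q^i\sin\varphi$ and $b_e=q^i\cos\varphi$. Let $k_i=\Lambda_0/(q^{i-1}+q^i)$. Then $k_i\sigma_i\le\Lambda_0$ and $\kappa_i\le\kappa$.

Choose the angles so that $\delta_{i+1}-\delta_i=\varphi$ for $1\le i\le N$. With $V_{N+1}=1$, the equations $F(\delta,V,0)=0$ become
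\begin{align*}
\frac1{V_1}&=1+\frac{\Lambda_0q}{1+q}\big(V_1\cos\varphi-V_2\cos2\varphi\big),\\
\frac1{V_i}&=1+\Lambda_0\Big(V_i\cos\varphi-\frac{V_{i-1}+qV_{i+1}\cos2\varphi}{1+q}\Big),\qquad 2\le i\le N .
\end{align*}
At $q=0$ they reduce to $V_1=1$ and
\[
1/V_i-\Lambda_0V_i\cos\varphi=1-\Lambda_0V_{i-1}.
\]
The left side decreases strictly from $+\infty$ to $-\infty$ on $(0,\infty)$. So this equation defines $V_i=\mathcal T(V_{i-1})$ for a continuous map $\mathcal T$. Since $\kappa>1/4$, we have $1/V+\kappa V-1>0$ for all $V>0$, which is equivalent to $\mathcal T(V)>V$. The sequence $V_i$ increases and has no finite limit. Choose $N$ with $V_N>\bar V$.

At $q=0$ the Jacobian of these $N$ equations is triangular with nonzero diagonal. By the implicit function theorem, there is a positive solution with $V_N>\bar V$ for small $q>0$. By Theorem~\ref{t1}, this solution is $V^*(\delta)$.

For the last assertion, apply Lemma~\ref{l2} in Case I with a small $r$. At time $T$ we have $\|V-V^*(\delta(T))\|\le r$, and the angles have moved by at most $C\mu T$. \qed

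\subsection*{Proof of Theorem~\ref{t4}}

We use the original time and the variables of \eqref{model}.

(a) Let $\mathcal U\neq\emptyset$ be the set of inverter buses without a static load. Sums over $i$ run over $\mathcal U$, and $\|\omega\|$ denotes $\max_{i\in\mathcal U}|\omega_i|$. Put $a_i=T_{P,i}/k_{P,i}$, $n_i=T_{Q,i}/k_{Q,i}$ and $\ell_e=L_e/\omega_b$. For constants $c,\xi\in(0,1]$ and $s_0\ge1$, define
\begin{gather*}
s=\sum_in_iV_i,\qquad W=\frac12\sum_e\ell_e|I_e|^2+\sum_ia_i\omega_i,\\
Y=-\sum_iQ_i-\frac12\sum_ia_i\omega_i^2+c\,s^{-1/3}\sum_iP_i .
\end{gather*}
Let $\mathcal O$ be the open set of states with positive voltages such that
\begin{equation}\label{region}
s>s_0,\qquad Y>\xi s^{4/3},\qquad W<s^{2/3},\qquad V_l<s^{1/2}\ \text{ for all inverters }l\notin\mathcal U .
\end{equation}
The estimates below hold wherever the non-strict versions of \eqref{region} hold. The constants in them depend on the parameters of \eqref{model}, but not on $c$, $\xi$ or $s_0$.

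\emph{Step 1: a priori bounds.} For $i\in\mathcal U$ we have $|S_i|\le CV_i\|I\|$. So $Y\ge0$ gives $\|\omega\|^2\le Cs\|I\|$. Then $W\le s^{2/3}$ gives
\[
\|I\|^2\le Cs^{2/3}+C(s\|I\|)^{1/2}.
\]
It follows that
\begin{equation}\label{apriori}
\|I\|\le Cs^{1/3},\qquad \|\omega\|\le Cs^{2/3},\qquad |S_i|\le Cs^{4/3}\quad(i\in\mathcal U).
\end{equation}
Now $\dot s=-\sum_iQ_i+O(s)$ and $-\sum_iQ_i\ge Y-Cs$. Hence
\begin{equation}\label{sdot}
\xi s^{4/3}-Cs\le\dot s\le Cs^{4/3}.
\end{equation}

\emph{Step 2: growth of $Y$.} For $i\in\mathcal U$ we have $S_i=v_i\bar J_i$, so
\[
\dot S_i=\Big(-\frac{Q_i}{n_iV_i}+\frac{u_i/V_i-1}{T_{Q,i}}+\jj\omega_i\Big)S_i+v_i\overline{\dot J_i}.
\]
The term containing $T_{Q,i}$ is $O(s^{4/3})$, because $|S_i|/V_i\le C\|I\|$. Let $v^{\mathcal U}$ equal $v$ on $\mathcal U$ and zero elsewhere. The line equations, \eqref{region} and \eqref{apriori} give
\[
\sum_iv_i\overline{\dot J_i}=\sum_e(Bv^{\mathcal U})_e\overline{\dot I_e}=\Gamma+O(s^{3/2}),\qquad
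\Gamma:=\sum_e\frac{|(Bv^{\mathcal U})_e|^2}{\ell_e}.
\]
The quantity $\Gamma$ is real. As in \eqref{psd}, connectivity gives $\Gamma\ge c_0s^2$ for some $c_0>0$.

Put $\Xi=\sum_iQ_i^2/(n_iV_i)$. Taking imaginary and real parts, and using $\sum_i|P_iQ_i|/(n_iV_i)\le Cs^{5/3}$, we find
\[
\sum_i\dot Q_i=-\Xi+\sum_i\omega_iP_i+O(s^{3/2}),\qquad
\sum_i\dot P_i=\Gamma-\sum_i\omega_iQ_i+O(s^{5/3}).
\]
The frequency equations give
\[
\frac{d}{dt}\,\frac12\sum_ia_i\omega_i^2=-\sum_i\omega_iP_i+O(s^{4/3}).
\]
The two terms $\sum_i\omega_iP_i$ cancel in $\dot Y$. By \eqref{apriori} and \eqref{sdot}, the derivative of the factor $s^{-1/3}$ contributes $O(s^{4/3})$. Therefore
\[
\dot Y=\Xi+c\,s^{-1/3}\Big(\Gamma-\sum_i\omega_iQ_i\Big)+O(s^{3/2}).
\]
The Cauchy--Schwarz inequality gives $\sum_i|Q_i|\le(s\,\Xi)^{1/2}$. Hence
\[
c\,s^{-1/3}\Big|\sum_i\omega_iQ_i\Big|\le cC_1s^{5/6}\,\Xi^{1/2}\le\Xi+\tfrac14c^2C_1^2s^{5/3}.
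\]
Fix $c$ so small that $cC_1^2\le2c_0$. Using the upper bound in \eqref{sdot}, we obtain
\begin{equation}\label{ydot}
\frac{d}{dt}\big(Y-\xi s^{4/3}\big)\ge\Big(\frac{cc_0}2-C\xi\Big)s^{5/3}-Cs^{3/2}.
\end{equation}

\emph{Step 3: invariance.} Fix a bus $i_0\in\mathcal U$ and a line $e_0$ at $i_0$. Choose $\xi$ with $C\xi\le cc_0/4$ in \eqref{ydot} and with $\xi<1/(n_{i_0}\sqrt{\ell_{e_0}})$. Then choose $s_0$ so large that the right side of \eqref{ydot} is positive and $\dot s\ge\xi s^{4/3}/2$ for $s\ge s_0$.

In $\dot W$, the two terms $\sum_iP_i$ cancel and the resistive losses have a favorable sign. So
\[
\dot W\le C\big(1+\|\omega\|+s^{1/2}\|I\|\big)\le Cs^{5/6},\qquad
\frac{d}{dt}\big(W-s^{2/3}\big)\le Cs^{5/6}-\frac{\xi s}3 .
\]
If $l\notin\mathcal U$ and $V_l=s^{1/2}$, then $Q_l\ge b_l^{\rm L}V_l^2-CV_l\|I\|$ gives
\[
T_{Q,l}\dot V_l\le u_l-k_{Q,l}\big(b_l^{\rm L}s-Cs^{5/6}\big).
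\]
After enlarging $s_0$, both upper bounds are negative, while $s$ is increasing. None of the inequalities in \eqref{region} can therefore be the first to fail. So $\mathcal O$ is forward invariant for as long as the solution exists.

\emph{Step 4: blow-up.} In $\mathcal O$ we have $\frac{d}{dt}s^{-1/3}\le-\xi/6$. The maximal existence time is thus at most $6/(\xi s_0^{1/3})$. While $s$ is bounded, all states are bounded. This follows from \eqref{region} and \eqref{apriori}, and from the linear equations for the frequencies outside $\mathcal U$. As $s$ is increasing, it tends to infinity at the maximal existence time.

It remains to show that $\mathcal O$ is not empty. Set all angles and frequency deviations to zero, let $V_l=1$ for $l\ne i_0$, and let $V_{i_0}$ be large. Set $B_{e_0i_0}I_{e_0}=\jj s^{1/3}/\sqrt{\ell_{e_0}}$, and let all other currents vanish. Then $W=s^{2/3}/2$ and $Q_{i_0}=-V_{i_0}s^{1/3}/\sqrt{\ell_{e_0}}$. As $V_{i_0}\to\infty$,
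\[
Y/s^{4/3}\to1/(n_{i_0}\sqrt{\ell_{e_0}})>\xi .
\]
So this state lies in $\mathcal O$ for large $V_{i_0}$.

(b) Now $Q_l\ge b_l^{\rm L}V_l^2-CV_l\|I\|$ with $b_l^{\rm L}>0$ at every inverter. Hence $\dot V_l\le0$ whenever $V_l\ge\max\{u_l,\,C\|I\|/b_l^{\rm L}\}$. Let $\bar I(t)=\max_{[0,t]}\|I\|$. Then $\|V(t)\|\le C(1+\bar I(t))$, where $C$ now depends on the initial state. The line equations give $\|\dot I\|\le C(1+\bar I)$. By Gronwall's inequality, $I$ and $V$ are bounded on bounded time intervals. The frequencies satisfy linear equations with bounded forcing, so they are bounded there too. \qed

\begin{thebibliography}{99}
\bibitem{chandorkar} M. C. Chandorkar, D. M. Divan, and R. Adapa. Control of parallel connected inverters in standalone AC supply systems. \emph{IEEE Trans. Ind. Appl.}, 29(1), 1993.
\bibitem{pogaku} N. Pogaku, M. Prodanovi\'c, and T. C. Green. Modeling, analysis and testing of autonomous operation of an inverter-based microgrid. \emph{IEEE Trans. Power Electron.}, 22(2), 2007.
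\bibitem{survey} J. Schiffer, D. Zonetti, R. Ortega, A. Stankovi\'c, T. Sezi, and J. Raisch. A survey on modeling of microgrids: From fundamental physics to phasors and voltage sources. arXiv:1505.00136.
\bibitem{simpson} J. W. Simpson-Porco, F. D\"orfler, and F. Bullo. Synchronization and power sharing for droop-controlled inverters in islanded microgrids. \emph{Automatica}, 49(9), 2013.
\bibitem{smith} K. D. Smith, S. Jafarpour, and F. Bullo. Transient stability of droop-controlled inverter networks with operating constraints. arXiv:1907.05532.
\bibitem{baros} S. Baros, C. N. Hadjicostis, and F. O'Sullivan. Stability analysis of droop-controlled inverter-based power grids via timescale separation. arXiv:2003.11934.
\bibitem{vorobev} P. Vorobev, P.-H. Huang, M. Al Hosani, J. L. Kirtley, and K. Turitsyn. High-fidelity model order reduction for microgrids stability assessment. arXiv:1611.01761.
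\bibitem{haberle} V. H\"aberle, X. He, L. Huang, F. D\"orfler, and S. Low. Decentralized parametric stability certificates for grid-forming converter control. arXiv:2503.05403.
\bibitem{niehues} J. Niehues, R. Delabays, A. B\"uttner, and F. Hellmann. Small-signal stability of power systems with voltage droop. arXiv:2411.10832.
\bibitem{rathnayake} B. Rathnayake and S. Geng. Cluster-based distributed small-signal stability certificates for grid-forming inverter networks. arXiv:2607.16985.
\bibitem{dorfler} F. D\"orfler and F. Bullo. Synchronization and transient stability in power networks and nonuniform Kuramoto oscillators. \emph{SIAM J. Control Optim.}, 50(3), 2012.
\bibitem{schiffer} J. Schiffer, R. Ortega, A. Astolfi, J. Raisch, and T. Sezi. Conditions for stability of droop-controlled inverter-based microgrids. \emph{Automatica}, 50(10), 2014.
\bibitem{gross} D. Gro\ss, M. Colombino, J.-S. Brouillon, and F. D\"orfler. The effect of transmission-line dynamics on grid-forming dispatchable virtual oscillator control. arXiv:1802.08881.
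\bibitem{subotic} I. Suboti\'c, D. Gro\ss, M. Colombino, and F. D\"orfler. A Lyapunov framework for nested dynamical systems on multiple time scales with application to converter-based power systems. arXiv:1911.08945.
\bibitem{goh} B. S. Goh. Global stability in many-species systems. \emph{Amer. Naturalist}, 111, 1977.
\bibitem{jafarian} M. Jafarian, H. Sandberg, and K. H. Johansson. The interconnection of quadratic droop voltage controllers is a Lotka--Volterra system: Implications for stability analysis. arXiv:1710.09636.
\bibitem{depersis} C. De Persis and N. Monshizadeh. Bregman storage functions for microgrid control. arXiv:1510.05811.
\bibitem{fenichel} N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. \emph{J. Differential Equations}, 31, 1979.
\bibitem{mallet} J. Mallet-Paret and G. R. Sell. Inertial manifolds for reaction diffusion equations in higher space dimensions. \emph{J. Amer. Math. Soc.}, 1(4), 1988.
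\bibitem{glassey} R. T. Glassey. On the blowing up of solutions to the Cauchy problem for nonlinear Schr\"odinger equations. \emph{J. Math. Phys.}, 18, 1977.
\end{thebibliography}

\end{document}
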